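# Empirical Likelihood in Place of an Unknown Exponential Family: from a uniform regret bound for posterior means to matching minimax lower bounds

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Vexler, Tao and Hutson proposed the posterior mean built on the empirical likelihood (EL) as a distribution-free replacement for the parametric posterior mean. We ask how well any such replacement can perform when the data come from a regular one-parameter natural exponential family with an unknown base measure. The criterion is the regret, that is, the excess Bayes risk over a statistician who knows the family.

For a class of smooth priors that includes the normal and the uniform, the regret of the EL estimator is at most an absolute constant times $n^{-3}$ times a prior average of second and tenth central moments. For families with bounded support and the uniform prior, its Bayes risk is within a factor $1+Cn^{-2}$ of the optimum for every $n\ge2$, with $C$ independent of the family. Over the same class, every estimator has a worst-case factor of at least $1+12/\{(n+1)(n+2)\}$.

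When the support is bounded and its endpoints carry no mass, we find the limit of $n^3$ times the regret of the EL estimator. No estimator improves on this constant uniformly over a neighborhood of the base measure. For the uniform prior the factor is then $1+\{\beta+o(1)\}n^{-2}$, where $4\le\beta\le6$.

*Some key words:* Bayes risk; Empirical likelihood; Minimax regret; Natural exponential family; Posterior expectation; Variance function.

## 1. INTRODUCTION

A parametric posterior expectation minimizes the Bayes risk, but it can be computed only by someone who knows the likelihood. Lazar (2003) studied posterior distributions in which the likelihood is replaced by the EL of Owen (1988). Vexler et al. (2014) used this construction for point estimation. They showed that the EL posterior expectation of a mean equals a normal-theory posterior expectation plus a skewness correction, up to an error $O_p(n^{-3/2+\varepsilon})$, and noted the resemblance to parametric expansions. This raises two questions. How much Bayes risk is lost by the replacement? Could another distribution-free estimator lose less?

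The natural setting for these questions is a natural exponential family. In a smooth model indexed by its mean, the parametric posterior expectation agrees to first order with the maximum likelihood estimator, and the EL posterior expectation agrees with the sample mean. The two can therefore agree to first order only if the score is linear in the observation. We leave the base measure of the family unspecified, as in Rathouz & Gao (2009). The model remains nonparametric: for example, every nondegenerate distribution with bounded support belongs to one such family.

Several comparisons of EL with parametric methods are available. DiCiccio et al. (1989) compared the two likelihood functions by asymptotic expansion. Zhong & Ghosh (2016) obtained higher-order expansions of EL posteriors. Sueishi (2024) proved asymptotic equivalence results for Bayesian EL through the Bernstein–von Mises theorem. These are asymptotic statements about a fixed distribution. We know of no earlier bound on the regret that is uniform in the family, and of no lower bound on it that applies to all estimators.

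In this paper we prove bounds of both kinds, with matching rates. The main obstacle to uniformity is that the EL estimator implicitly estimates the ratio of the third central moment to the variance. The usual error bound for this ratio involves the sixth moment divided by the squared variance, which is not integrable under the uniform prior even for Bernoulli data. We show that the particular combination of moments that matters is, on average over the prior, controlled by the variance alone.

Section 2 gives the upper bound. Section 3 gives a lower bound for every sample size, and Section 4 identifies the exact local minimax constant. Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. REGRET OF THE NONPARAMETRIC POSTERIOR EXPECTATION

Let $\nu$ be a probability measure on the real line, not a point mass, and put $\psi(t)=\log\int e^{tx}\nu(dx)$. We assume that $\nu$ is *regular*, meaning that $\{t:\psi(t)<\infty\}$ is open. The family generated by $\nu$ is
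$$P_\theta(dx)=e^{tx-\psi(t)}\nu(dx),\qquad \theta=\psi'(t).$$
Its mean $\theta$ ranges over the interior $\Theta$ of the convex hull of the support of $\nu$ (Barndorff-Nielsen 1978). The variance function is $V(\theta)=\psi''(t)$, so that $dt/d\theta=1/V$. Primes on functions of $\theta$ denote derivatives in $\theta$.

Let $\pi$ be a positive, twice continuously differentiable prior density on $\Theta$, and put $\rho=(\log\pi)'$. Throughout we assume that, for some $\Lambda\ge0$,
$$|\rho'|\le\Lambda^2,\qquad \rho(\theta_2)-\rho(\theta_1)\le\Lambda\quad(\theta_1<\theta_2).\tag{1}$$
We write $\Lambda_\theta=\Lambda+|\rho(\theta)|$. Condition (1) holds for normal, Student and logistic densities and for finite normal mixtures with a common variance, each restricted to $\Theta$. For the uniform prior on a bounded $\Theta$ it holds with $\Lambda_\theta\equiv0$.

Let $\theta\sim\pi$ and, given $\theta$, let $X=(X_1,\ldots,X_n)$ be a random sample from $P_\theta$. We use $E$ for the joint expectation and $E_\theta$ for expectation given $\theta$. Put $Y=X_1-\theta$ and $\mu_j=E_\theta Y^j$, and assume $EV<\infty$. The parametric posterior expectation is
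$$\hat\theta_\nu=\frac{\int\theta\, e^{n\{t\bar X-\psi(t)\}}\pi(\theta)d\theta}{\int e^{n\{t\bar X-\psi(t)\}}\pi(\theta)d\theta}.\tag{2}$$
The estimator of Vexler et al. (2014), which does not use $\nu$, is
$$\hat\theta=\frac{\int\theta\, EL(\theta)\pi(\theta)d\theta}{\int EL(\theta)\pi(\theta)d\theta},\qquad EL(\theta)=\max\Big\{\prod p_i:\ p_i>0,\ \sum p_i=1,\ \sum p_iX_i=\theta\Big\}.\tag{3}$$
The integrals in (3) run over the range of the sample. If all observations coincide, we set $\hat\theta=\bar X$.

For an estimator $\delta$, define the Bayes risk $r_n(\delta;\nu)=E(\delta-\theta)^2$, its minimum $r_n^*(\nu)=r_n(\hat\theta_\nu;\nu)$, and the regret
$$R_n(\delta;\nu)=r_n(\delta;\nu)-r_n^*(\nu)=E(\delta-\hat\theta_\nu)^2.$$
Unless stated otherwise, $C$ denotes an absolute constant that may change from line to line.

We need two lemmas. The first is a version of the expansion of Vexler et al. (2014) that is valid for every sample; the leading terms are theirs. Put
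$$S_j=\sum_{i=1}^n(X_i-\bar X)^j,\qquad h=(S_4/S_2^2)^{1/4},\qquad g=n(\hat\theta-\bar X),$$
with $h=S_3/S_2=0$ when $S_2=0$.

LEMMA 1. *Under* (1),
$$\Big\{g-\frac{S_3}{S_2}-\rho(\bar X)\frac{S_2}{n}\Big\}^2\le C\Big(S_2h^{10}+\Lambda_{\bar X}^4\frac{S_6}{n^2}\Big).$$

The statistic $S_3/S_2$ estimates $\mu_3/V=V'$. Its error will be bounded in terms of
$$W(\theta)=V^{-2}E_\theta\{Y^4(Y-V')^2\},\qquad Z_n(\theta)=n|V'|^5(V'^2+nV)^{-3/2}.$$
The function $W$ measures the ordinary sampling error. The function $Z_n$ accounts for values of $\theta$ at which $P_\theta$ is too skewed for a normal approximation at sample size $n$. The next lemma is the main step of the paper.

LEMMA 2. *Under* (1), *for every regular $\nu$, every $n$ and every $T\in(0,\infty]$,*
$$\int_{|\theta|\le T/2}(W+V'^2+Z_n)\,\pi\,d\theta\le C\int_{|\theta|\le T}\{V+(\Lambda_\theta+T^{-1})^4V^3\}\,\pi\,d\theta.$$

Combining the lemmas gives the upper bound.

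PROPOSITION 1. *There is an absolute constant $C$ such that, for every regular $\nu$, every prior satisfying* (1) *and every $n\ge2$,*
$$R_n(\hat\theta;\nu)\le Cn^{-3}E(Y^2+\Lambda_\theta^8Y^{10}).$$

The bound contains no standardized moment and needs no lower bound on the variance. The measure $\nu$ may be discrete, continuous or singular. The right side is finite, for example, for the normal, Poisson, gamma and negative binomial families with a normal prior restricted to $\Theta$, since their central moments are polynomials in $\theta$. For the uniform prior the tenth moment drops out.

COROLLARY 1. *Let $\nu$ have bounded support and let $\pi$ be uniform on $\Theta$. Then $r_n^*(\nu)\ge EV/(n+2)$ for all $n\geq1$, and*
$$r_n(\hat\theta;\nu)\le(1+Cn^{-2})\,r_n^*(\nu)\qquad(n\ge2).$$

## 3. A LOWER BOUND FOR EVERY SAMPLE SIZE

Let $\mathcal N$ be the class of all $\nu$ with $\Theta=(0,1)$.

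PROPOSITION 2. *Let $\pi$ be uniform on $(0,1)$. For every $n\ge1$ and every estimator $\delta$,*
$$\sup_{\nu\in\mathcal N}\frac{r_n(\delta;\nu)}{r_n^*(\nu)}\ge1+\frac{12}{(n+1)(n+2)}.$$

Since $r_n(\bar X;\nu)=EV/n$, Corollary 1 bounds the risk ratio of $\bar X$ by $1+2/n$. For $n=1,2$ this equals the bound in Proposition 2. We therefore have the following result.

COROLLARY 2. *For the uniform prior on $(0,1)$,*
$$\frac{12}{(n+1)(n+2)}\le\inf_\delta\sup_{\nu\in\mathcal N}\frac{R_n(\delta;\nu)}{r_n^*(\nu)}\le\frac{C}{n^2}.$$
*The estimator* (3) *achieves the upper bound. The lower bound is an equality for $n=1,2$.*

*Remark 1.* For the Bernoulli family with the uniform prior, (2) is Laplace's rule $(n\bar X+1)/(n+2)$, and $r_n^*=1/\{6(n+2)\}$. Hence the worst-case risk ratio of $\bar X$ is exactly $1+2/n$, and EL reduces the worst-case excess by a factor of order $n$. In this family $\hat\theta=\hat\theta_\nu$ except on the two constant samples. Each of them has probability $1/(n+1)$, and on each $|\hat\theta-\hat\theta_\nu|=1/(n+2)$. The risk ratio of $\hat\theta$ for Bernoulli data is thus exactly the lower bound of Proposition 2.

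## 4. THE EXACT LOCAL MINIMAX CONSTANT

The families used to prove Proposition 2 are nearly degenerate. One might hope to improve on (3) near a given well-behaved family. We now show that this is impossible even in the leading constant. Define
$$B(\nu)=\int(V''+2)\{3V+V'^2-V(V\rho)'\}\,\pi\,d\theta,\tag{4}$$
and let $\mathcal N_\varepsilon(\nu)$ be the set of probability measures $\tilde\nu$ with $e^{-\varepsilon}\le d\tilde\nu/d\nu\le e^{\varepsilon}$.

PROPOSITION 3. *Let $\nu\in\mathcal N$ have no atom at $0$ or $1$, and let $\pi$ satisfy* (1). *Then $0<B(\nu)<\infty$, and the following hold.*

(i) *If $\nu_n\in\mathcal N_{\varepsilon_n}(\nu)$ and $\varepsilon_n\to0$, then $n^3R_n(\hat\theta;\nu_n)\to B(\nu)$.*

(ii) *For every $\varepsilon>0$ and every sequence of estimators $\delta_n$, which may depend on $\nu$, $\pi$ and $\varepsilon$,*
$$\liminf_{n\to\infty}\ \sup_{\tilde\nu\in\mathcal N_\varepsilon(\nu)}n^3R_n(\delta_n;\tilde\nu)\ge B(\nu).$$

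Under these conditions, $\{B(\nu)/n^3\}^{1/2}$ is asymptotically the smallest root mean squared distance from (2) that a statistic can achieve locally uniformly, and (3) achieves it. For the uniform prior the relative loss depends little on the family.

COROLLARY 3. *If $\nu$ is as in Proposition 3 and $\pi$ is uniform, then*
$$\frac{r_n(\hat\theta;\nu)}{r_n^*(\nu)}=1+\frac{\beta+o(1)}{n^2},\qquad \beta=6-\frac{\int_0^1V'^2d\theta}{\int_0^1V\,d\theta}\in[4,6].$$

*Remark 2.* The lower bounds concern approximation of the parametric estimator (2). They do not prevent further expansion of (3) itself. They show that, in the setting of Proposition 3, no added correction term can reduce the leading local minimax regret.

## 5. DISCUSSION

The results give the skewness correction of Vexler et al. (2014) a decision-theoretic meaning. In a natural exponential family, the exact Bayes correction to the sample mean is the posterior expectation of $(V'+V\rho)/n$. The EL estimator recovers this correction without knowledge of the family. For bounded support and the uniform prior it does so at the minimax rate, and under the conditions of Proposition 3 with the best local constant.

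Our statements concern a scalar mean and the Bayes risk under the prior that the estimator uses. They do not assert an improvement on $\bar X$ at each fixed distribution. They also do not cover lognormal data, which belong to no regular natural exponential family. We have not computed $C$, and we do not know whether the lower bound in Corollary 2 is the exact minimax value for $n\ge3$.

## APPENDIX

### Proof of Lemma 1

We may assume $S_2>0$. Put $y_i=(X_i-\bar X)/S_2^{1/2}$ and
$$m=\max|y_i|,\qquad\gamma=\sum y_i^3,\qquad\alpha=\rho(\bar X)S_2^{1/2}/n,\qquad\epsilon=\Lambda_{\bar X}S_2^{1/2}/n.$$
Then $\sum y_i^4=h^4$, $m\le h\le1$, $|\gamma|\le h^2$ and $|\alpha|\le\epsilon$.

Substitute $\theta=\bar X+uS_2^{1/2}/n$ and $np_i=1+w_i$ in (3). This gives $g=S_2^{1/2}\bar u$, where $\bar u$ is the mean of the density proportional to $\exp\{-\ell(u)+\omega(u)\}$. Here $\omega(u)=\log\{\pi(\theta)/\pi(\bar X)\}$ and
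$$\ell(u)=\min\Big\{\sum\phi(w_i):\sum w_i=0,\ \sum w_iy_i=u\Big\},\qquad\phi(w)=w-\log(1+w).$$
The density vanishes where the constraints are infeasible, and in particular for $|u|\ge nm$. By (1),
$$\omega(u)\le\epsilon|u|,\qquad|\omega(u)-\alpha u|\le\epsilon^2u^2/2.$$
Both $S_2\epsilon^4$ and $S_2n^2m^6\epsilon^4$ are at most $\Lambda_{\bar X}^4S_6/n^2$. It therefore suffices to prove
$$|\bar u-\gamma-\alpha|\le C(h^5+\epsilon^2+nm^3\epsilon^2).\tag{A1}$$

We first bound the tails. The convex conjugate of $\phi$ is $z\mapsto\phi(-z)$. If $z_i$ is an affine function of $y_i$, then $\sum z_iw_i$ has the same value for all feasible $w$, and so
$$\ell(u)\ge\sum z_iw_i-\sum\phi(-z_i).\tag{A2}$$
Take $z_i=\operatorname{sign}(u)\min(|u|,1/m)y_i/2$, and use $\phi(z)\le z^2$ for $|z|\le1/2$. This gives $\ell(u)\ge\min(u^2,|u|/m)/4$. Hence, if $\epsilon m\le1/8$,
$$-\ell(u)+\omega(u)\le-\min(u^2,|u|)/8\qquad(|u|\ge8\epsilon).\tag{A3}$$

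Next we expand $\ell$ for $|hu|\le1/8$. The vector with entries $a_i=y_i^2-\gamma y_i-1/n$ is the residual of $(y_i^2)$ after projection on the constant vector and $(y_i)$. Thus $\sum a_i^2=\sum a_iy_i^2\le h^4$. Choose
$$w_i=uy_i+u^2a_i,\qquad z_i=w_i-u^2y_i^2.$$
Then $w$ is feasible, $z_i$ is affine in $y_i$, and $|w_i|,|z_i|\le1/4$. By Taylor's theorem, $\sum\phi(w_i)$ exceeds the right side of (A2) by at most
$$C\sum\{\phi'(w_i)-z_i\}^2=C\sum\Big(u^2y_i^2-w_i^2+\frac{w_i^3}{1+w_i}\Big)^2\le C|hu|^6.$$
Here we used $\|y\|_p\le h$ for $p\ge4$ and $\|a\|_p\le h^2$ for $p\ge2$. Expanding $\sum\phi(w_i)$ to fourth order with the same bounds yields
$$\ell(u)=u^2/2-\gamma u^3/3+\kappa u^4+O(|hu|^5),\qquad\kappa=h^4/4-\textstyle\sum a_i^2/2.\tag{A4}$$

Put $\eta=h+\epsilon^{1/2}$, and let $\eta_0$ be a sufficiently small absolute constant.

*Case 1: $\eta\le\eta_0$.* By (A3), the region $|u|>\eta^{-1/2}$ contributes $O(\eta^5)$ to the numerator and denominator of $\bar u$. Note that $\eta^5\le C(h^5+\epsilon^2)$. On the remaining region, (A4) shows that $\exp(-\ell+\omega)$ equals
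$$e^{-u^2/2}\big\{1+\gamma u^3/3+\alpha u+e(u)+O(h^5+\epsilon^2)(1+|u|)^{15}\big\},$$
where $e(u)=(\gamma u^3/3+\alpha u)^2/2-\kappa u^4$ is even and has coefficients $O(\eta^4)$. Consequently
$$\bar u=\frac{\gamma+\alpha+O(h^5+\epsilon^2)}{1+O(\eta^4)}.$$
Since $\gamma+\alpha=O(\eta^2)$, (A1) follows.

*Case 2: $\eta>\eta_0$ and $\epsilon m\le1/8$.* Integration over $|u|\le\{8(1+\epsilon)\}^{-1}$ and (A4) bound the normalizing integral below by $\{C(1+\epsilon)\}^{-1}$. Then (A3) gives $|\bar u|\le C(1+\epsilon)$. This implies (A1), because $h^5+\epsilon^2$ is bounded away from zero.

*Case 3: $\epsilon m>1/8$.* Here $|\bar u|\le nm\le64nm^3\epsilon^2$ and $|\gamma|+|\alpha|\le C\epsilon^2$. This completes the proof.

### Proof of Lemma 2

*Step 1: moment identities.* Put $U=V''+2$ and $H=V^2U$. Differentiation under the integral gives the standard recursion $\mu_{j+1}=V(\mu_j'+j\mu_{j-1})$; compare Morris (1982). It yields
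$$\mu_3=VV',\qquad\mu_4=VV'^2+V^2(U+1),\qquad\mu_5=VV'^3+V^2V'(4U+2)+V^3U',$$
$$\mu_6=VV'^4+V^2V'^2(11U+3)+V^3(4U^2-U+1+7V'U')+V^4U''.$$
Define
$$q=Y^2-V'Y-V,\qquad f=Y^2(Y-V')/V-(U+1)Y,\qquad v=E_\theta f^2.$$
Substitution shows that $q$ and $f$ are orthogonal to $1$ and $Y$, and that
$$E_\theta q^2=H,\qquad E_\theta(fq)=H',\qquad W=v+V(U+1)^2.\tag{A5}$$
In particular $H'^2\le vH$. Also $U\ge0$, which is Pearson's inequality between skewness and kurtosis. The same substitution gives
$$v=4UV'^2+3VU(U-1)+5VV'U'+V^2U''.$$
Differentiating the products now verifies that
$$v=H''+(VV'U)'+U(V'^2+3V),\qquad VU^2=2VU+UV'^2-H'V'/V+(VV'U)'.\tag{A6}$$
These identities were suggested by the Toda equations, which describe orthogonal polynomials under exponential tilting (Moser 1975).

*Step 2: finite endpoints.* Suppose that $\Theta$ has a finite left endpoint $a$. The function $V+\theta^2$ is convex, so $V(a+)$ exists. As $\theta\to a$ we have $t\to-\infty$, so $1/V$ is not integrable at $a$. This forces $V(a+)=0$. By convexity and positivity, $V'(a+)$ exists and lies in $[0,\infty)$. Hence $V=O(\theta-a)$, and $U$ is integrable near $a$. A finite right endpoint behaves in the same way, with a nonpositive limit of $V'$.

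Let $w\ge0$ be twice continuously differentiable on $\Theta$, with bounded support and with $w,w',w''$ bounded. Integrating (A6) by parts gives
$$\int vw=\int U\{(V'^2+3V)w-VV'w'+V^2w''\},\tag{A7}$$
$$\int VU^2w=\int\{(2VU+UV'^2-H'V'/V)w-UVV'w'\}.\tag{A8}$$
To justify the absence of boundary terms, first multiply $w$ by a smooth function of $(\theta-a)/s$ that increases from $0$ to $1$ on $[a+s,a+2s]$. The extra terms are $O(\int_a^{a+2s}U)$, which tends to zero with $s$. Monotone convergence proves (A7), with both sides finite. It then proves (A8), with both sides finite, because
$$|H'V'/V|\le(v+UV'^2)/2.\tag{A9}$$

*Step 3: the bound for $W$ and $V'^2$.* For $T<\infty$, take
$$\chi=(1-\theta^2/T^2)_+,\qquad w=\chi^4\pi,\qquad L=\Lambda_\theta+(T\chi)^{-1},\qquad J=\int(V+L^4V^3)w.$$
The quantity $J$ is at most the integral on the right side of the lemma. Almost everywhere on $|\theta|<T$ we have $|w''|\le CL^2w$ and $|(L^jw)'|\le CL^{j+1}w$ for $j=0,1,2$. Integration by parts and $V''\ge-2$ give
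$$\int V'^2w\le2\int Vw+C\int V|V'|Lw,$$
$$\int VV'^2L^2w\le\int V^2L^2w+C\int V^2|V'|L^3w,$$
$$\int|V'|^3Lw\le4\int V|V'|Lw+C\int VV'^2L^2w.$$
All these integrals are finite. By the Cauchy–Schwarz inequality the first two left sides are at most $CJ$, and then so is the third. Next,
$$\int UV'^2w=2\int V'^2w+\tfrac13\int(V'^3)'w\le2\int V'^2w-\tfrac13\int V'^3w'\le CJ,$$
where the omitted boundary term is nonpositive by Step 2.

Put $D=\int VU^2w$. We have $2V|V'|L\le V'^2+L^2V^2$, and the Cauchy–Schwarz inequality gives $\int UV(1+L^2V)w\le C(DJ)^{1/2}$. Therefore (A7), followed by (A8) and (A9), gives
$$\int vw\le C\{J+(DJ)^{1/2}\},\qquad D\le C\{J+(DJ)^{1/2}\}.$$
Thus $D\le CJ$, and $\int Ww\le CJ$ by (A5).

*Step 4: the bound for $Z_n$.* Let $x=nV/V'^2\in(0,\infty]$ and $\Phi(x)=2-2(1+x)^{-1/2}$. The function
$$F=V'^3\Phi(x)=2V'^3\{1-|V'|(V'^2+nV)^{-1/2}\}$$
is continuously differentiable. It satisfies $|F|\le\min(2|V'|^3,nV|V'|)$, so it vanishes at finite endpoints. Since $0\le3\Phi-2x\Phi'\le6$,
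$$F'=Z_n+V'^2V''\{3\Phi(x)-2x\Phi'(x)\}\ge Z_n-12V'^2.$$
Hence $\int Z_nw\le12\int V'^2w+2\int|V'|^3|w'|\le CJ$.

As $\chi\ge3/4$ on $|\theta|\le T/2$, the lemma follows for finite $T$. For $T=\infty$, we may assume that the right side is finite. Then $\int V^3\pi<\infty$, because either $\Theta$ is bounded or $\inf\Lambda_\theta>0$. Letting $T\to\infty$ completes the proof.

### Proof of Proposition 1

Assume that $E(Y^2+\Lambda_\theta^8Y^{10})$ is finite. We repeatedly use $V^3\le\mu_6$ and
$$\Lambda_\theta^j|Y|^{j+2}\le Y^2+\Lambda_\theta^8Y^{10}\qquad(0\le j\le8).$$
Put $b(\theta)=V'+V\rho$. Lemma 2 shows that $Eb^2<\infty$.

*Step 1: the parametric estimator.* We integrate by parts in the posterior, as in Diaconis & Ylvisaker (1979). The function $K(\theta)=\pi Ve^{n(t\bar X-\psi)}$ has derivative
$$K'=\{b+n(\bar X-\theta)\}\pi e^{n(t\bar X-\psi)},$$
which is integrable for almost every sample. The likelihood is almost surely bounded in $\theta$. Indeed, it is maximal at $\bar X$ when $\bar X\in\Theta$; otherwise $\bar X$ is an atom of $\nu$, and the likelihood is at most $\nu\{\bar X\}^{-n}$.

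Thus $K$ tends to zero at a finite endpoint because $V$ does. It tends to zero at an infinite endpoint because $K$ and $K'$ are integrable. It follows that, for every $n\ge1$,
$$\hat\theta_\nu=\bar X+n^{-1}E(b\mid X),\tag{A10}$$
and hence
$$nE(g-b)^2=n^3R_n(\hat\theta;\nu)+nE\{E(b\mid X)-b\}^2.\tag{A11}$$
By Lemma 2, it remains to prove that, for each $\theta$,
$$nE_\theta(g-b)^2\le C(W+Z_n+V+\Lambda_\theta^8\mu_{10}).\tag{A12}$$
Write $Y_i=X_i-\theta$. We use the inequality $E_\theta\bar Y^j\le C(V^{j/2}n^{-j/2}+\mu_jn^{1-j})$ for $j=4,6$ (Rosenthal 1970).

*Step 2: terms involving the prior.* By (1),
$$|\rho(\bar X)S_2/n-\rho(\theta)V|\le\Lambda^2|\bar Y|S_2/n+|\rho(\theta)|\,|S_2/n-V|.$$
By Hölder's and Rosenthal's inequalities, the right side has second moment at most $C(\Lambda_\theta^4\mu_6+\Lambda_\theta^2\mu_4)/n$. Moreover $\Lambda_{\bar X}\le\Lambda_\theta+\Lambda_\theta^2|\bar Y|$, $S_6\le64\sum Y_i^6$ and $\bar Y^4\sum Y_i^6\le\sum Y_i^{10}$. Therefore
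$$E_\theta(\Lambda_{\bar X}^4S_6)/n^2\le C(\Lambda_\theta^4\mu_6+\Lambda_\theta^8\mu_{10})/n.$$
Put $c=V'(\theta)$. By Lemma 1, (A12) now reduces to
$$E_\theta Q\le C(W+Z_n)/n,\qquad Q=(S_3/S_2-c)^2+S_2h^{10}.\tag{A13}$$
We always have $Q\le3S_2+2c^2$, and $W\ge V(U+1)^2\ge V$ by (A5). With $x=nV/c^2$, define
$$k=\frac{\mu_4}{nV^2}=\frac1x+\frac{U+1}{n}.$$

*Step 3: the case $k>1$.* If $x<2$, then $nV+c^2\le3c^2\le CZ_n/n$. If $x\ge2$, then $U+1>n/2$, and so $c^2\le nV\le4W/n$. In both cases the bound $E_\theta Q\le3nV+2c^2$ proves (A13).

*Step 4: the case $k\le1$.* Now
$$c^2\le nV,\qquad\mu_4\le nV^2,\qquad\mu_6\le2V^2W+2c^2\mu_4\le4n^2V^2W,\tag{A14}$$
$$c^2x^{-3/2}\le CZ_n/n,\qquad nVk^{5/2}\le C(W+Z_n)/n.\tag{A15}$$

Let $G=\{S_2>(n-1)V/2\}$. The statistic $S_2/(n-1)$ is an average, over permutations of the sample, of means of $N=\lfloor n/2\rfloor$ independent copies of $(X_1-X_2)^2/2$ (Hoeffding 1963). This nonnegative variable has mean $V$ and second moment at most $2\mu_4$. Markov's and Jensen's inequalities, together with $e^{-z}\le1-z+z^2/2$ for $z\ge0$, give
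$$P_\theta(G^c)\le\inf_{s>0}\exp\{N(-sV/2+s^2\mu_4)\}\le e^{-1/(48k)}\le Ck^{5/2}.$$
On $G^c$ we have $Q\le4nV$. By (A15), this event contributes at most $C(W+Z_n)/n$ to $E_\theta Q$.

On $G$ we have $S_2\ge nV/4$. Use the identity
$$S_3-cS_2=\sum Y_i^2(Y_i-c)-3\bar YS_2-n\bar Y^2(\bar Y-c).$$
The sum has mean zero and variance $nV^2W$. By Rosenthal's inequality and (A14), the last term has second moment at most $CnV^2W$. Therefore
$$E_\theta\{(S_3/S_2-c)^21_G\}\le CW/n.$$

Finally put $d_i=X_i-\bar X$ and $A=\sum d_i^4(d_i-c)^2$. The inequality $d^4\le4c^2d^2+2|d|^3|d-c|$ implies $h^4\le4c^2/S_2+2(A/S_2^3)^{1/2}$. Since $h\le1$, we obtain on $G$
$$S_2h^{10}\le C\{c^2x^{-3/2}+A/(nV)^2\}.$$
By the mean value theorem,
$$A\le2\sum Y_i^4(Y_i-c)^2+C\bar Y^2\sum(Y_i^4+c^2Y_i^2).$$
For $j=2,4$ we have $E_\theta(\bar Y^2\sum Y_i^j)\le V\mu_j+\mu_{j+2}/n$. Thus (A14) gives $E_\theta A\le CnV^2W$. Together with (A15), this proves (A13) and the proposition.

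### Proof of Corollary 1

Here $b=V'$, and integration by parts gives
$$EV'^2=-E(VV'')\le2EV.\tag{A16}$$
We use the weighted form of the van Trees argument (Gill & Levit 1995). By (A10), the variable $\Delta=V'+n(\bar X-\theta)$ satisfies $E(\Delta\mid X)=0$. Hence
$$E\{(\hat\theta_\nu-\theta)\Delta\}=E\{(\bar X-\theta)\Delta\}=EV,\qquad E\Delta^2=EV'^2+nEV\le(n+2)EV.$$
The Cauchy–Schwarz inequality gives $r_n^*\ge EV/(n+2)$. Proposition 1 with $\Lambda_\theta=0$ completes the proof.

### Proof of Proposition 2

Fix a grid $0=z_0<\cdots<z_p=1$, and let $\nu_M\{z_j\}$ be proportional to $\exp(-Mz_j^2)$. For $i<j<k$, every member of the generated family satisfies
$$\min(P_\theta\{z_i\},P_\theta\{z_k\})\le e^{-M(z_j-z_i)(z_k-z_j)}P_\theta\{z_j\}.$$
As $M\to\infty$, the law $P_\theta$ therefore converges to the law with mean $\theta$ on the two grid points adjacent to $\theta$. The sample space is finite, so the risk of $\delta$ and the minimum Bayes risk converge to their values in this limiting model. It suffices to prove the bound for such limiting models.

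Let $m$ be even, and divide $[0,1]$ into $m$ equal cells. Form one grid by subdividing each even-numbered cell into $N$ equal pieces. Form a second grid by subdividing each odd-numbered cell instead.

Given that $\theta$ lies in an undivided cell, the experiment is a rescaled Bernoulli experiment with a uniform prior. Its Bayes rule is Laplace's rule, with risk $m^{-2}/\{6(n+2)\}$. In either model the undivided cells have total probability $1/2$, so these rules contribute
$$s=\frac1{12m^2(n+2)}.$$

To bound the minimum Bayes risk, use Laplace's rule whenever all observations are endpoints of one undivided cell, and use $\bar X$ otherwise. This is well defined because the undivided cells are disjoint. The first and last pieces of the divided cells have total prior probability $1/N$, and the loss there is at most $1$. On the other pieces it is at most $(mN)^{-2}$. Hence the minimum Bayes risk in either model is at most $s+2/N$.

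Now add the risks of $\delta$ in the two models, keeping only the undivided cells. Each of the $m$ cells occurs once. The sum equals $2s$ plus the expected squared distances of $\delta$ from the Laplace rules of the cells.

For $0<j<m$, consider the sample in which every observation equals $j/m$. It occurs jointly with each of the two adjacent cells with probability $1/\{m(n+1)\}$. On this sample the two Laplace rules equal $j/m\pm1/\{m(n+2)\}$. Whatever value $\delta$ takes, the sum of its two risks is therefore at least
$$2s+\frac{2(m-1)}{m^3(n+1)(n+2)^2}=2s\Big\{1+\frac{m-1}{m}\,\frac{12}{(n+1)(n+2)}\Big\}.$$
One of the two risks is at least half of this. Divide by $s+2/N$, let $N\to\infty$, and then let $m\to\infty$.

### Proof of Proposition 3

In this proof constants may depend on $\nu$ and $\pi$.

*Step 1: the constant.* With $f$ and $q$ as in (A5), put $\xi=f+\rho q$. This is a polynomial of degree three in $X_1$, orthogonal to $1$ and $Y$, and
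$$E_\theta\xi^2=v+2\rho H'+\rho^2H.$$
Apply (A7) with $w=\pi$. The same cutoff argument gives $\int H'\pi'=-\int H\pi''$. Since $\pi''=(\rho'+\rho^2)\pi$, we find that
$$E\xi^2=B(\nu)<\infty.$$
The support of $\nu$ is infinite, because it contains $0$ and $0$ is not an atom. Hence $B(\nu)>0$.

We also have $V'(0+)=0$. Otherwise $d\psi/d\theta=\theta/V$ would be bounded near zero, and $\nu\{0\}=\lim_{t\to-\infty}e^{\psi(t)}$ would be positive. Similarly $V'(1-)=0$.

*Step 2: expansions at a fixed $\theta$.* Let $V_n$, $b_n$ and $\xi_n$ correspond to $\nu_n$. The cumulant functions converge locally uniformly with all derivatives, so the same holds for $V_n\to V$ on $(0,1)$. Since the observations lie in $[0,1]$, we have $V_n\le1/4$ and $|V_n'|\le1$.

Let $y_n\to\theta\in(0,1)$. Given $\bar X=y_n$, write the parameter as $y_n+un^{-1/2}$. The posterior density of $u$ is proportional to
$$\pi(y_n+un^{-1/2})\exp\Big\{-n\int_{y_n}^{y_n+un^{-1/2}}\frac{z-y_n}{V_n(z)}dz\Big\}.$$
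This is bounded by $Ce^{-2u^2}$ and converges to $\pi(\theta)e^{-u^2/(2V)}$. Also $n^{1/2}\{b_n(y_n+un^{-1/2})-b_n(y_n)\}$ is $O(|u|)$ and converges to $b'(\theta)u$. Dominated convergence shows that, for samples with mean $\theta$ from the family of $\nu_n$,
$$E(b_n\mid X)=b_n(\bar X)+o_p(n^{-1/2}).\tag{A17}$$

For the same samples, Case 1 in the proof of Lemma 1 applies with probability tending to one, with $\eta=O_p(n^{-1/4})$. Continuity of $\rho'$ gives, uniformly on $|u|\le\eta^{-1/2}$,
$$\omega(u)=\alpha u+\{\rho'(\bar X)+o_p(1)\}S_2u^2/(2n^2).$$
The term containing $\rho'(\bar X)$ is even and can be included in $e(u)$. That calculation therefore gives $\bar u=\gamma+\alpha+o_p(n^{-1})$, that is,
$$g=S_3/S_2+\rho(\bar X)S_2/n+o_p(n^{-1/2}).$$
The influence functions of the two statistics on the right are $f+V''Y$ and $\rho q+(V\rho)'Y$. The delta method gives
$$g=b_n(\theta)+b'(\theta)\bar Y+n^{-1}\sum\xi_n(X_i)+o_p(n^{-1/2}).\tag{A18}$$

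*Step 3: proof of* (i). By (A17), (A18) and the central limit theorem, the variables
$$n^{1/2}\{g-E(b_n\mid X)\},\qquad n^{1/2}\{E(b_n\mid X)-b_n(\theta)\}$$
converge, given $\theta$, to independent centered normal variables with variances $E_\theta\xi^2$ and $b'^2V$. By Fatou's lemma, the two terms on the right of (A11) have lower limits at least $B(\nu)$ and $E(b'^2V)$. The latter is finite, since the left side of (A11) is bounded by (A12) and Lemma 2. It now suffices to prove
$$\limsup_{n\to\infty}nE(g-b_n)^2\le B(\nu)+E(b'^2V).\tag{A19}$$

Let $\theta$ range over a compact subset of $(0,1)$. Outside an event of exponentially small probability, $S_2/n$ is bounded away from zero. Lemma 1 then bounds $|g-b_n|$ by a constant times the sum of $n^{-1/2}$ and the absolute errors of the first three sample moments. On the exceptional event, $|g|\le n$. Thus $n^2E_\theta(g-b_n)^4$ is bounded on the compact set, and $nE_\theta(g-b_n)^2$ converges boundedly there to $E_\theta\xi^2+b'^2V$.

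Near zero, apply (A12) and Lemma 2 to $\nu_n$ with a small $T$. Since $V_n\to V$ boundedly,
$$\limsup_{n\to\infty}\int_0^{T/2}nE_\theta(g-b_n)^2\,\pi\,d\theta\le CT+CT^{-4}\int_0^TV^3d\theta.$$
The right side tends to zero with $T$, because $V=o(\theta)$ by Step 1. The endpoint $1$ is handled by reflection. This proves (A19) and (i).

*Step 4: proof of* (ii). For $s\in\mathbb R^2$, let $\nu^s(dx)$ be proportional to $\exp(s_1x^2+s_2x^3)\nu(dx)$, and let $b^s$ be the corresponding function $b$.

Fix $\theta$. The members of these families with mean $\theta$ form a smooth model in $s$. Its score $\zeta$ at $s=0$ is the residual of $(X_1^2,X_1^3)^{\rm T}$ after projection on $1$ and $X_1$. The information matrix $I=E_\theta(\zeta\zeta^{\rm T})$ is nonsingular, since the support is infinite. The influence function of $b$ is $\xi+b'Y$, so the gradient of $b^s(\theta)$ at $s=0$ is $a=E_\theta(\xi\zeta)$. Because $\xi$ lies in the span of the components of $\zeta$,
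$$a^{\rm T}I^{-1}a=E_\theta\xi^2.\tag{A20}$$
Thus the same two-parameter perturbation is least favorable for all $\theta$ at once.

Put $s=n^{-1/2}\tau$. Independently of $\theta$, give $\tau$ the density $\lambda^{-2}p(\tau/\lambda)$, where $p$ is smooth and compactly supported, with finite Fisher information matrix $I_p$. For large $n$, all the resulting $\nu^s$ lie in $\mathcal N_\varepsilon(\nu)$. The supremum in (ii) is therefore at least the average over $\tau$.

Define the statistic $\Gamma_n=n^{1/2}\{n(\delta_n-\bar X)-b^0(\bar X)\}$. For fixed $\theta$ and $\tau$, (A10) and (A17) give
$$n^{3/2}(\delta_n-\hat\theta_{\nu^s})=\Gamma_n-a^{\rm T}\tau+o_p(1).$$
Project $\Gamma_n$ onto a bounded interval that contains all values of $a^{\rm T}\tau$, and call the result $\tilde\Gamma_n$. Then
$$|\tilde\Gamma_n-a^{\rm T}\tau|\le n^{3/2}|\delta_n-\hat\theta_{\nu^s}|+e_n,$$
where $e_n$ is bounded and tends to zero in probability, hence in mean square.

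The multivariate van Trees inequality (Gill & Levit 1995) applies to a smooth model with such a prior. It states that the Bayes risk for estimating $a^{\rm T}\tau$ is at least $a^{\rm T}(\bar I+\lambda^{-2}I_p)^{-1}a$, where $\bar I$ is the prior average of the information in the sample about $\tau$. Here $\bar I\to I$. Consequently, averaging over $\tau$ and the sample,
$$\liminf_{n\to\infty}E\{n^3(\delta_n-\hat\theta_{\nu^s})^2\mid\theta\}\ge a^{\rm T}(I+\lambda^{-2}I_p)^{-1}a.$$
Integrate over $\theta$ using Fatou's lemma, and let $\lambda\to\infty$. By monotone convergence and (A20), the lower bound tends to $E\xi^2=B(\nu)$. This completes the proof.

### Proof of Corollary 3

Put $\rho=0$ in (4). Both $V$ and $V'$ vanish at the endpoints, so $\int V''V'^2=0$ and $\int V''V=-\int V'^2$. Hence $B(\nu)=\int(6V-V'^2)$. Since $EV/(n+2)\le r_n^*\le EV/n$, Proposition 3(i) gives the expansion. The range of $\beta$ follows from (A16).
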